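# MAXIMAL SUBDIFFERENTIALS ARE GENERIC IN EVERY BOREL CALCULUS WITH A LOGARITHMIC VALUE RULE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider any refinement of the Clarke subdifferential that obeys Fermat's rule, the sum rule, the affine chain rule, and the rule for optimal value functions at minima of growth $\psi$. Neither convex values nor a closed graph is assumed. If $\psi(t)=O(t|\log t|^{-a})$ for some $a>0$, for instance if $\psi(t)=t^2$, then on a bounded convex domain in a separable Banach space a dense set of nonexpansive functions have subdifferentials that are weak\* dense in the dual ball at every point. If the refinement is Borel, such functions are generic. The condition on $\psi$ is exact: for every other $\psi$ with $\psi(t)/t$ positive and nondecreasing, we construct a Borel refinement that obeys all these rules and equals the gradient almost everywhere on $\mathbb R^n$.

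## 1. INTRODUCTION AND DEFINITIONS

All Banach spaces below are real and separable, and products carry the sum norm. For such a space $E$ we write $B^*$ for the unit ball of $E^*$ and $B_r(x)$ for a closed ball in $E$. The support function of a set $Q\subset E^*$ is $\sigma_Q(v):=\sup_{q\in Q}\langle q,v\rangle$. Let $A\subset E$ be nonempty, open, bounded and convex, and let $C\subset KB^*$ be nonempty, convex and $w^*$-compact. The space
$$\mathcal N_C:=\{f:A\to\mathbb R\mid f(x)-f(y)\le\sigma_C(x-y)\text{ for all }x,y\in A\}$$
is complete in the uniform metric $\rho$. For $C=B^*$ it consists of the nonexpansive functions.

For $f$ Lipschitz near $x$, put
$$f^0(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t,\qquad f^-(x;v):=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t .$$
The linear minorants of these two functions of $v$ form the *Clarke subdifferential* $\partial_cf(x)$ [5] and the *Dini subdifferential* $\partial_-f(x)$. The *approximate subdifferential* $\partial_af(x)$ consists of the $w^*$-limits of sequences $p_k\in\partial_-f(x_k)$ with $x_k\to x$. Its $w^*$-closed convex hull is $\partial_cf(x)$; see [4].

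Borwein and Wang [4] proved that $\partial_cf\equiv C$ for a residual set of $f\in\mathcal N_C$. Borwein, Moors and Wang [2] extended the method to $\partial_a$. Thus these subdifferentials cannot distinguish between typical Lipschitz functions. The proof in [4] reaches every point of $A$ by upper semicontinuity, which suggests giving up that property. Indeed, the subdifferentials of Michel and Penot [14] and of Treiman [17] do not have closed graphs, and on $\mathbb R^n$ they equal the gradient almost everywhere. We ask how much calculus any such remedy can keep.

Let $\mathcal E$ be a class of Banach spaces that contains the finite-dimensional spaces and is closed under finite products. It may consist of the finite-dimensional spaces alone. A *subdifferential* on $\mathcal E$ assigns a set $\partial f(x)\subset E^*$ to each germ of a Lipschitz function $f$ at a point $x$ of a space $E\in\mathcal E$, so that:

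- **(S1)** $\partial f(x)\subset\partial_cf(x)$;
- **(S2)** $0\in\partial f(x)$ if $x$ is a local minimizer of $f$;
- **(S3)** $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$;
- **(S4)** $\partial(f\circ T)(x)\subset T_0^*\,\partial f(Tx)$ if $T$ is a continuous affine surjection with linear part $T_0$.

Applying (S2) and (S3) to $f+(-f)$ shows that $\partial f(x)\ne\emptyset$. We call $\partial$ *Borel* if $f\mapsto\sigma_{\partial f(x)}(v)$ is a Borel function on $\mathcal N_C$ for all choices of $E,A,C,x,v$. The Clarke, approximate and Michel–Penot subdifferentials are Borel subdifferentials. We say that $f\in\mathcal N_C$ is *$\partial$-maximal* if
$$w^*\text{-cl}\,\partial f(x)=C\quad\text{for every }x\in A .$$

The remaining standard rule concerns partial minimization. A *gauge* is a function $\psi$ on an interval $[0,t_0]$ such that $\psi(0)=0$ and $\psi(t)/t$ is positive and nondecreasing. The *value rule* for $\psi$ is the following statement.

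- **(V$_\psi$)** Let $U\in\mathcal E$, and let $F$ be Lipschitz near the origin of $\mathbb R^N\times U$. Suppose that, for some $c>0$,
$$F(0,u)\ge F(0,0)+c\,\psi(\|u\|)\quad\text{for all small }u.\tag{1}$$
Then $V(w):=\inf_{\|u\|\le\delta}F(w,u)$, with $\delta>0$ small, satisfies $\partial V(0)\times\{0\}\subset\partial F(0,0)$.

By (1), the germ of $V$ at $0$ does not depend on $\delta$. This rule is the envelope theorem of sensitivity analysis; see [15, Theorem 10.13] for $\partial_a$ in finite dimensions. A smaller gauge gives a stronger rule. The gauge $\psi(t)=t$ asks for it only at sharp minima, while $\psi(t)=t^2$ asks for it under the usual quadratic growth condition [1]. Put
$$\psi_a(t):=t\,|\log t|^{-a}\qquad(a>0).$$
We say that $\partial$ has a *logarithmic value rule* if it satisfies (V$_{\psi_a}$) for some $a>0$.

Our aim is to show that this is exactly where the Borwein–Wang phenomenon becomes unavoidable. Under a logarithmic value rule the $\partial$-maximal functions are dense, and they are residual if $\partial$ is Borel (Theorem 1). For every gauge that is not $O(\psi_a)$ for any $a$, some Borel subdifferential satisfies (V$_\psi$) and equals the gradient almost everywhere on $\mathbb R^n$ (Theorem 2). Theorems 3 and 4 treat the two extremes, where the value rule is assumed for all gauges or for none.

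## 2. MAIN RESULTS

Fix a subdifferential $\partial$. Theorem 1 rests on five lemmas. The first shows that the exponent in a logarithmic value rule does not matter.

**Lemma 1.** *If $\partial$ satisfies* (V$_{\psi_a}$) *for one $a>0$, then it does so for all $a>0$.*

*Proof.* It suffices to pass from $a$ to $2a$. Write $\psi=\psi_a$. As $t\downarrow0$ we have $\psi'(t)\to0$ and $\psi(\psi(t))/\psi_{2a}(t)\to1$. So suppose that $F(0,0)=0$ and that $F(0,u)\ge c\,\psi(\psi(\|u\|))$ for $\|u\|\le\delta$, where $0<c\le1$ and $\psi$ is nonexpansive on $[0,\delta]$. Define
$$G(w,t,u):=F(w,u)+\big|t-\psi(\|u\|)\big|,\qquad H(w,t):=\inf_{\|u\|\le\delta}G(w,t,u).$$
Both vanish at the origin, and $G(0,0,u)\ge\psi(\|u\|)$. Since $\psi$ is nonexpansive, $H(0,t)\ge c\,\psi(|t|)$ for $|t|\le\delta$. Also $V(w)=\inf_{|t|\le\delta}H(w,t)$.

Let $\lambda\in\partial V(0)$. Two applications of (V$_\psi$) give $(\lambda,0,0)\in\partial G(0,0,0)$. The second summand of $G$ has Clarke subdifferential $\{0\}\times[-1,1]\times\{0\}$ at the origin. Hence (S1), (S3) and (S4) give $(\lambda,0)\in\partial F(0,0)$. $\square$

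We shall compare $f$ with a family of test functions on $\mathbb R^N$, where $N\ge2$ and $\mathbb R^N$ has the maximum norm. Put $r_j:=1/j!$ for $j\in\mathbb N=\{1,2,\dots\}$. For $S\subset\mathbb N$ and $t\ge0$, let $\theta_S(t)$ be the Lebesgue measure of $[0,t]\cap\bigcup_{j\in S}(r_{j+1},r_j]$. Define
$$\tau(w):=w_1-\min_iw_i,\qquad V_S(w):=w_1-\theta_S(\tau(w)),\qquad\beta_N(S):=\inf\{\lambda_1\mid\lambda\in\partial V_S(0)\}.$$
Near the origin, $V_{\mathbb N}(w)=\min_iw_i$. Since $\theta_S$ is nondecreasing and nonexpansive, each increment of $V_S$ is a convex combination of the corresponding increments of $w_1$ and $\min_iw_i$. Therefore
$$V_S(w)-V_S(w')\le\max_i(w_i-w'_i),\qquad V_S(w)\le w_1 .\tag{2}$$

**Lemma 2.** (i) $\beta_N(\mathbb N)\le1/N$.

(ii) *Suppose that $\partial$ is Borel. Then there are a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$ and sets $T_l\subset I_l$ such that $\beta_N(S)\le2/N$ whenever $S\cap I_l=T_l$ for infinitely many $l$.*

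*Proof.* (i) Let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$, and let $b>0$. The set $\partial(bV_{\mathbb N})(0)$ is nonempty. It lies in $b\Delta$ by (S1), and it is invariant under permutations of the coordinates by (S4). So it contains a vector with first coordinate at most $b/N$. Take $b=1$.

(ii) On the open unit ball of $\mathbb R^N$, the map $S\mapsto V_S$ is continuous from $2^{\mathbb N}$ into $\mathcal N_\Delta$. Thus $\mathcal B:=\{S\mid\beta_N(S)>2/N\}$ is Borel. Finite changes of $S$ do not alter the germ of $V_S$ at $0$. By the topological zero–one law [12, Theorem 8.47], $\mathcal B$ is meagre or residual.

Suppose it is residual. For $1\le i\le N$, the map $\chi\mapsto S_i:=\{j\mid\chi(j)\ne i\}$ from $\{1,\dots,N\}^{\mathbb N}$ to $2^{\mathbb N}$ is continuous and open. The preimages of $\mathcal B$ are therefore residual, and some $\chi$ has $S_1,\dots,S_N\in\mathcal B$. Each $j$ belongs to exactly $N-1$ of these sets, so near the origin
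$$(N-1)V_{\mathbb N}(w)=V_{S_1}(w)+\dots+V_{S_N}(w)-w_1 .$$
By (S1) and (S3), every element of $\partial((N-1)V_{\mathbb N})(0)$ has first coordinate greater than $N(2/N)-1=1$. This contradicts the proof of (i) with $b=N-1$.

Hence there are dense open sets $O_1\supset O_2\supset\cdots$ whose intersection misses $\mathcal B$. We finish with a standard construction (compare [16]). Once $I_1,\dots,I_{l-1}$ are chosen, $S$ has finitely many possible traces on their union. Treating these traces in turn, and lengthening a common continuation each time, we find $I_l$ and $T_l$ such that $S\cap I_l=T_l$ implies $S\in O_l$. $\square$

Let $Q\subset E^*$ be nonempty, convex and $w^*$-compact. Call $z$ a *$Q$-pit of $f$ of radius $r\ge0$* if
$$f(z)-f(y)\le\sigma_Q(z-y)\quad\text{for all }y\in B_r(z).$$
The next lemma takes the place of upper semicontinuity. It transfers information from pits near $x$ to $x$ itself, by exhibiting $V_S$ as the value of a problem whose minimizers jump from pit to pit. Distances between sets are infima of norm distances.

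**Lemma 3.** *Let $\partial$ satisfy* (V$_\psi$)*, where the gauge $\psi$ is nonexpansive near $0$. Let $f$ be $K$-Lipschitz on $E\in\mathcal E$, and let $x\in E$ and $S\subset\mathbb N$. Suppose that $\xi$ maps a neighbourhood of $0\in\mathbb R^N$ into $E$, is continuous at $0$, and has $\xi(0)=0$. Suppose also that, for all small $w$,*
$$x+\xi(w)\text{ is a }Q\text{-pit of }f\text{ of radius }\theta_S(\tau(w)),\qquad\psi(\|\xi(w)\|)\le\|w\| .$$
*Then $\operatorname{dist}(Q,\partial f(x))\le M\beta_N(S)$, where $M:=K+1+\sup_{q\in Q}\|q\|$.*

*Proof.* By (S4) we may take $x=0$. Let $\psi$ be nonexpansive on $[0,\delta]$. Let $W$ be a ball about $0\in\mathbb R^N$ on which the hypotheses hold and $\|\xi\|\le\delta$. Consider the continuous sublinear function
$$s(w,u):=\sigma_Q(-u)+\max\{w_1+M\|u\|,\,w_2,\dots,w_N\}.$$

(a) For $w'\in W$, $z:=\xi(w')$ and all $(w,u)$, we claim that
$$f(u)-f(z)+s(w-w',u-z)\ge V_S(w)-V_S(w').\tag{3}$$
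The pit $z$ has radius $w_1'-V_S(w')$. If $\|u-z\|$ is at most this radius, then $f(u)-f(z)+\sigma_Q(z-u)\ge0$, and (3) follows from the first inequality in (2). Otherwise, by the choice of $M$, the left side of (3) is at least
$$w_1-w_1'+\|u-z\|\ge w_1-V_S(w'),$$
and the second inequality in (2) applies.

(b) Fix $\varepsilon>0$, put $s_\varepsilon(w,u):=s(w,u)+\varepsilon(\|w\|+\|u\|)$, and define
$$g(w,u):=\inf_{w'\in W}\big\{V_S(w')-f(\xi(w'))+s_\varepsilon(w-w',u-\xi(w'))\big\}.$$
Let $F(w,u):=f(u)+g(w,u)$. By (3),
$$F(w,u)\ge V_S(w)+\varepsilon\inf_{w'\in W}\big(\|w-w'\|+\|u-\xi(w')\|\big).\tag{4}$$
In particular $g$ is finite. Since $s_\varepsilon$ is subadditive, $g$ is Lipschitz and $g^0((0,0);\cdot)\le s_\varepsilon$.

Taking $w'=w$ and using (4), we get $F(w,\xi(w))=V_S(w)$ for $w\in W$. So $F(0,0)=0$ and $V_S(w)=\inf_{\|u\|\le\delta}F(w,u)$ on $W$. For $w'\in W$ and $\|u\|\le\delta$ we have
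$$\|w'\|+\|u-\xi(w')\|\ge\psi(\|\xi(w')\|)+\|u-\xi(w')\|\ge\psi(\|u\|).$$
Thus (4) yields the growth condition (1) with $c=\varepsilon$.

(c) Let $\lambda\in\partial V_S(0)$. The value rule gives $(\lambda,0)\in\partial F(0,0)$. By (S1), (S3) and (S4), there is $q\in\partial f(0)$ with $(\lambda,-q)\in\partial_cg(0,0)$. Hence
$$\langle\lambda,w\rangle-\langle q,u\rangle\le s_\varepsilon(w,u)\quad\text{for all }(w,u).$$
Given $v\in E$, take $u=-v$ and $w=(-M\|v\|,0,\dots,0)$. The maximum in $s$ vanishes, and we obtain
$$\langle q,v\rangle\le\sigma_Q(v)+\big(M\lambda_1+\varepsilon(M+1)\big)\|v\| .$$
By separation, $q\in Q+(M\lambda_1+\varepsilon(M+1))B^*$. Now let $\varepsilon\downarrow0$ and take the infimum over $\lambda$. $\square$

For $p\in C$, $\varepsilon>0$ and $j\in\mathbb N$, let $\mathcal F(p,\varepsilon,j)$ be the set of $f\in\mathcal N_C$ with the following property: every closed ball of radius $j^3r_j$ in $A$ contains a closed ball, of some radius $r\ge r_j$, on which the oscillation of $f-p$ is at most $\varepsilon r$. A perturbation of uniform norm at most $\varepsilon r_j/2$ adds at most $\varepsilon r$ to this oscillation. So
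$$\mathcal F(p,\varepsilon,j)\subset\operatorname{int}\mathcal F(p,2\varepsilon,j).\tag{5}$$

**Lemma 4.** *Let $\partial$ have a logarithmic value rule, and let $E\in\mathcal E$, $f\in\mathcal N_C$, $p\in C$, $0<\varepsilon\le1$, $S\subset\mathbb N$ and $m\in\mathbb N$. Suppose that for every sufficiently large $k\in S$ there is $j$ with $k-m\le j<k$ and $f\in\mathcal F(p,\varepsilon,j)$. Then*
$$\operatorname{dist}(p,\partial f(x))\le2\varepsilon+(2K+3)\beta_N(S)\quad\text{for all }x\in A\text{ and }N\ge2 .$$

*Proof.* Extend $f$ to a $K$-Lipschitz function on $E$. Fix $x\in A$ and put $Q:=p+2\varepsilon B^*$.

For large $k\in S$, take $j$ as in the hypothesis. There is a ball $B_r(y)\subset B_{j^3r_j}(x)$, with $r\ge r_j$, on which $f-p$ has oscillation at most $\varepsilon r$. Ekeland's principle [8] gives $z_k\in B_{r/2}(y)$ that minimizes $f-p+2\varepsilon\|\cdot-z_k\|$ over $B_r(y)$. Since $r/2\ge r_k$, the point $z_k$ is a $Q$-pit of radius $r_k$. Moreover,
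$$\|z_k-x\|\le j^3r_j\le d_k:=(k+1)^{m+4}r_{k+1}.$$
For large $k$ we have $d_k\le e^{-(k+1)}$, and so
$$\psi_{m+5}(\|z_k-x\|)\le d_k(k+1)^{-m-5}\le r_{k+1}/2 .\tag{6}$$

Let $w$ be small. If $\theta_S(\tau(w))=0$, put $\xi(w):=0$. Otherwise let $k$ be the least element of $S$ with $r_{k+1}<\tau(w)$, and put $\xi(w):=z_k-x$. In this case $\theta_S(\tau(w))\le r_k$ and $r_{k+1}<2\|w\|$. In particular $k\to\infty$ as $w\to0$. By (6) and Lemma 1, we may apply Lemma 3 with $\psi=\psi_{m+5}$, and there $M\le2K+3$. $\square$

**Lemma 5.** *Let $(p_j)$ be any sequence in $C$. There is a dense set of $g\in\mathcal N_C$ such that, for every $\varepsilon>0$, we have $g\in\mathcal F(p_j,\varepsilon,j)$ for all sufficiently large $j$.*

*Proof.* Put $L:=2K+1$ and $\ell_j:=2Lr_j$. Let $\varphi_j:\mathbb R\to\mathbb R$ be the continuous piecewise affine function with $\varphi_j(0)=0$ whose slope is $0$ on the intervals $j^2\ell_j\mathbb Z+[0,\ell_j]$ and $1$ elsewhere. Then $|\varphi_j(t)-(1-j^{-2})t|\le\ell_j$ for all $t$. Given $f\in\mathcal N_C$ and $j_0\ge2$, define
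$$f_{j_0}:=f,\qquad f_j:=p_j+\varphi_j\circ(f_{j-1}-p_j)\quad(j>j_0).$$
Each increment of $f_j$ is a convex combination of the corresponding increments of $p_j$ and $f_{j-1}$. Hence $f_j\in\mathcal N_C$. Also
$$f_j=(1-j^{-2})f_{j-1}+j^{-2}p_j+e_j,\qquad\sup_A|e_j|\le\ell_j .\tag{7}$$
Since $A$ and $C$ are bounded and $\sum\ell_j<\infty$, the $f_j$ are bounded uniformly in $j$ and $j_0$. By (7) they converge uniformly to some $g\in\mathcal N_C$, and $\rho(f,g)\to0$ as $j_0\to\infty$.

Fix $j>j_0$ and a ball $B_R(x)\subset A$ with $R=j^3r_j$. The function $h:=f_{j-1}-p_j$ is $L$-Lipschitz, and $f_j-p_j=\varphi_j\circ h$. There are two cases.

- If the oscillation of $h$ on $B_{R/2}(x)$ exceeds $j^2\ell_j$, then at some $y\in B_{R/2}(x)$ the value $h(y)$ is the midpoint of one of the intervals of slope $0$. So $f_j-p_j$ is constant on $B_{r_j}(y)\subset B_R(x)$.
- Otherwise $f_j-p_j$ has oscillation at most $j^2\ell_j=(4L/j)(R/2)$ on $B_{R/2}(x)$.

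In either case $B_R(x)$ contains a ball of radius $r\ge r_j$ on which $f_j-p_j$ has oscillation at most $4Lr/j$. By (7),
$$g-f_j=-\sum_{i>j}i^{-2}(f_{i-1}-p_i)+\sum_{i>j}e_i .$$
The first sum is $(L/j)$-Lipschitz, and the second is bounded by $2Lr_j/j$. So $g-f_j$ has oscillation at most $6Lr/j$ on the same ball. Hence $g\in\mathcal F(p_j,10L/j,j)$. $\square$

We can now prove the main theorem.

**Theorem 1.** *Let $E$, $A$ and $C$ be as in Section 1, and consider subdifferentials on classes containing $E$.*

(i) *There is a dense subset of $\mathcal N_C$ whose members are $\partial$-maximal simultaneously for all subdifferentials $\partial$ with a logarithmic value rule.*

(ii) *For each Borel subdifferential $\partial$ with a logarithmic value rule, the $\partial$-maximal functions form a residual subset of $\mathcal N_C$.*

*Proof.* Since $E$ is separable, $C$ has a countable $w^*$-dense subset $P$. By (S1), $\partial f(x)\subset C$ for all $f\in\mathcal N_C$. So $f$ is $\partial$-maximal provided that
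$$\operatorname{dist}(p,\partial f(x))=0\quad\text{for all }p\in P\text{ and }x\in A.\tag{8}$$

(a) Choose $(p_j)$ so that each element of $P$ occurs along an infinite arithmetic progression of indices. Let $f$ belong to the dense set given by Lemma 5, which does not depend on $\partial$. For $p\in P$ and any $\varepsilon\in(0,1]$, Lemma 4 applies with $S=\mathbb N$ and with $m$ the step of the progression for $p$. By Lemma 2(i),
$$\operatorname{dist}(p,\partial f(x))\le2\varepsilon+(2K+3)/N .$$
As $\varepsilon$ and $N$ are arbitrary, (8) holds. This proves (i).

(b) Now let $\partial$ be Borel. Fix $p\in P$ and $N\ge2$, and take $I_l$ and $T_l$ from Lemma 2(ii). For $l\ge2$ define
$$H_l:=\bigcap_{k\in I_l}\operatorname{int}\mathcal F(p,1/N,k-1),\qquad G_{p,N}:=\bigcap_{n\ge2}\ \bigcup_{l\ge n}H_l .$$
Each $H_l$ is open. By (5) and Lemma 5, applied to the constant sequence $p$, a dense set of functions belong to $H_l$ for all large $l$. So $G_{p,N}$ is a dense $G_\delta$ set.

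(c) For $f\in G_{p,N}$, let $S$ be the union of the sets $T_l$ over the infinitely many $l$ with $f\in H_l$. Then $\beta_N(S)\le2/N$. Lemma 4, with $m=1$, gives
$$\operatorname{dist}(p,\partial f(x))\le(4K+8)/N\quad\text{for every }x\in A .$$
Hence (8) holds on the residual set $\bigcap_{p\in P}\bigcap_{N\ge2}G_{p,N}$. $\square$

**Corollary 1.** *There is a nonexpansive function $f$ on the open unit ball of $\mathbb R^n$ such that $\partial f\equiv B^*$ for every closed-valued subdifferential that obeys the value rule at minima of quadratic growth.*

The closest earlier results are of two kinds. The category theorems of [2, 4] and the explicit example of [3] concern particular subdifferentials. Ioffe's minimality theorem [9] and his uniqueness theorem [10, 11] concern abstract ones, but they assume a closed graph ("robustness"); see also [18]. Theorem 1 differs in two ways: (i) it assumes no continuity of $x\mapsto\partial f(x)$, yet its conclusion holds at every point; (ii) it covers subdifferentials that do not contain $\partial_a$, as Remarks 1(i) below shows.

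We next show that its hypothesis on the gauge cannot be weakened. Following Treiman [17], we restrict the base points in Clarke's difference quotients. We then average over many scales and use a square function estimate of the kind proved by Dorronsoro [6].

**Theorem 2.** *Let $\psi$ be a gauge that is not $O(\psi_a)$ at $0$ for any $a>0$. There is a Borel subdifferential $\partial_\flat$ on the class of all separable Banach spaces, with $w^*$-compact convex values, that satisfies* (V$_\psi$) *and has the following property. For every Lipschitz function $f$ on an open subset of $\mathbb R^n$,*
$$\partial_\flat f(x)=\{\nabla f(x)\}\quad\text{for almost every }x .$$

*Proof.* (a) *Definition.* For each $m$ there are arbitrarily small $s>0$ with $\psi(s)/s\ge|\log s|^{-1/(2m)}$. If $s$ is small and $J$ is the largest integer with $4^{-J}\ge s$, then $|\log s|\le J^2$. Since $\psi(t)/t$ is nondecreasing, we can therefore choose integers $J_m\ge2^m$ such that
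$$\psi(t)\ge J_m^{-1/m}\,t\quad\text{for }4^{-J_m}\le t\le t_0 .\tag{9}$$
For $f$ Lipschitz near $x$, and $a>0$, put
$$D_j^Rf(x;v):=\sup_{\|y-x\|\le R2^{-j}}2^j\big(f(y+2^{-j}v)-f(y)\big),$$
$$f^{[a]}(x;v):=\limsup_{m\to\infty}\frac1{J_m}\sum_{J_m<j\le2J_m}D_j^{J_m^a}f(x;v).$$
The radii $J_m^a2^{-j}$ tend to $0$, so only the germ of $f$ matters. As $f^{[a]}$ is nondecreasing in $a$, the limit $f^\flat:=\lim_{a\downarrow0}f^{[a]}$ exists. Let $\partial_\flat f(x)$ be the set of linear minorants of $f^\flat(x;\cdot)$.

(b) *The rules* (S1)–(S4). The function $\phi:=f^\flat(x;\cdot)$ is Lipschitz. Splitting an increment in two gives
$$f^{[a]}(x;v+v')\le f^{[a]}(x;v)+f^{[2a]}(x;v'),$$
so $\phi$ is subadditive. The identity $D_j^Rf(x;2v)=2D_{j-1}^{R/2}f(x;v)$ gives $\phi(2v)=2\phi(v)$, because a shift of $j$ changes the averages by $O(1/J_m)$, and $J_m^{a/2}\le J_m^a/2$ for large $m$. For integers $1\le k\le2^i$ it follows that
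$$2^i\phi(v)\le\phi(kv)+(2^i-k)\phi(v)\le2^i\phi(v).$$
So $\phi(kv)=k\phi(v)$, and by continuity $\phi$ is sublinear. It is therefore the support function of the $w^*$-compact convex set $\partial_\flat f(x)$.

Now $f^\flat\le f^0$ gives (S1), and the choice $y=x$ gives (S2). Rules (S3) and (S4) follow from
$$(f+g)^{[a]}\le f^{[a]}+g^{[a]},\qquad(f\circ T)^{[a]}(x;v)\le f^{[2a]}(Tx;T_0v).$$
Each $D_j^Rf(x;v)$ is continuous in $f$ for the uniform metric, so $\partial_\flat$ is Borel.

(c) *The value rule.* Let $F$ be $L$-Lipschitz and satisfy (1). Fix $a>0$ and a direction $(h,k)\in\mathbb R^N\times U$. Let $m$ be large, $J=J_m$, $J<j\le2J$, $t=2^{-j}$ and $\|w\|\le J^at$. Choose $u$ with $\|u\|\le\delta$ and $F(w,u)\le V(w)+t/J$. Since $V(w)\le F(w,0)$,
$$c\,\psi(\|u\|)\le F(0,u)-F(0,0)\le2L\|w\|+t/J\le(2L+1)J^at .$$
By (9), either $\|u\|<4^{-J}\le t$ or $\|u\|\le c^{-1}(2L+1)J^{a+1/m}t$. So $\|(w,u)\|\le J^{2a}t$ for large $m$, uniformly in $j$ and $w$. In particular $\|u+tk\|\le\delta$, and
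$$V(w+th)-V(w)\le F(w+th,u+tk)-F(w,u)+t/J .\tag{10}$$
It follows that $V^{[a]}(0;h)\le F^{[2a]}((0,0);(h,k))$. Letting $a\downarrow0$, we see that $\lambda\in\partial_\flat V(0)$ implies $(\lambda,0)\in\partial_\flat F(0,0)$.

(d) *Agreement with the gradient.* By (S4) we may use the Euclidean norm $|\cdot|$ on $\mathbb R^n$. The assertion is local, so we may take $f$ to be $L$-Lipschitz on $\mathbb R^n$ with compact support. Fix a unit vector $v$ and let $a:=1/(2n+4)$. For $J=J_m$ and $R=J^a$, put
$$g_j(y):=2^j\big(f(y+2^{-j}v)-f(y)\big),\qquad\omega_{m,j}(x):=\max_{|h|\le R2^{-j}}|g_j(x+h)-g_j(x)| .$$
Below, $c_1,c_2,c_3$ depend only on $n$ and $L$.

The function $g_j$ is bounded by $L$ and is $2^{j+1}L$-Lipschitz. So $|g_j(x+h)-g_j(x)|\ge\omega_{m,j}(x)/2$ on the ball of radius $2^{-j}\omega_{m,j}(x)/(4L)\le2^{-j}$ about a maximizing $h$. Hence
$$\omega_{m,j}(x)^{n+2}\le c_12^{jn}\int_{|h|\le2R2^{-j}}|g_j(x+h)-g_j(x)|^2\,dh .\tag{11}$$
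For $|h|\le2R2^{-j}$, the Fourier transform of $g_j(\cdot+h)-g_j$ at $\zeta\ne0$ has modulus
$$|e^{ih\cdot\zeta}-1|\;2^j|e^{i2^{-j}v\cdot\zeta}-1|\;|\hat f(\zeta)|\le4R\,\min\{2^{-j}|\zeta|,\,2^j/|\zeta|\}\,|\zeta|\,|\hat f(\zeta)| .$$
The squares of these minima have sum over $j$ at most $3$. Integrate (11) in $x$, apply Plancherel's theorem, and sum over $j$. This gives
$$\int_{\mathbb R^n}\frac1J\sum_{J<j\le2J}\omega_{m,j}(x)^{n+2}\,dx\le c_2\frac{R^{n+2}}J\|\nabla f\|_{L^2}^2\le c_3\,2^{-m/2}\|\nabla f\|_{L^2}^2 .$$
The right side is summable in $m$, so the integrands tend to $0$ almost everywhere. By Jensen's inequality, so do the averages of the $\omega_{m,j}(x)$ themselves.

Finally, $D_j^Rf(x;v)\le g_j(x)+\omega_{m,j}(x)$, and $g_j(x)\to\langle\nabla f(x),v\rangle$ almost everywhere by Rademacher's theorem. Thus $f^\flat(x;v)\le\langle\nabla f(x),v\rangle$ almost everywhere. Apply this to the coordinate vectors and their negatives, and recall that $\partial_\flat f(x)\ne\emptyset$. $\square$

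The two theorems together decide the question for every gauge.

**Corollary 2.** *For a gauge $\psi$, the following are equivalent.*

(i) *$\psi(t)=O(t|\log t|^{-a})$ as $t\downarrow0$, for some $a>0$.*

(ii) *For every Borel subdifferential satisfying* (V$_\psi$)*, the $\partial$-maximal functions are residual in every $\mathcal N_C$ over a space of its class.*

(iii) *No subdifferential satisfying* (V$_\psi$) *agrees almost everywhere with the derivative for all Lipschitz functions on $\mathbb R$.*

*Proof.* Under (i), the rule (V$_\psi$) implies (V$_{\psi_a}$), and Theorem 1 gives (ii) and (iii). If (i) fails, $\partial_\flat$ violates both. $\square$

*Remarks 1.* (i) Theorem 1 cannot be deduced from a comparison with $\partial_a$. Consider the linear minorants of
$$v\mapsto\sup_{k\in\mathbb N}\ \limsup_{t\downarrow0}\ \sup_{\|y-x\|\le t^{1/k}}\frac{f(y+tv)-f(y)}t .$$
This function is positively homogeneous. The inequalities in step (b) above, with an increase of $k$ in place of the passage from $a$ to $2a$, show that it defines a Borel subdifferential. The value rule for $\psi(t)=t^2$ follows as in step (c): if $\|w\|\le t^{1/k}$ and $F(w,u)\le V(w)+t^2$, then $\|(w,u)\|\le t^{1/(3k)}$ for small $t$. For $f(x)=x^3e^{-1/x^2}\sin(e^{1/x^2})$ with $f(0)=0$, this subdifferential equals $\{0\}$ at the origin, whereas $\partial_af(0)=[-2,2]$.

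(ii) The sum rule cannot be omitted from Theorem 1. The Dini subdifferential satisfies (S1), (S2), (S4) and every (V$_\psi$), and it equals the gradient almost everywhere on $\mathbb R^n$.

**Example 1.** For $C=[0,1]^n$, the members of $\mathcal N_C$ are nondecreasing cost functions for which an extra unit of any good costs at most $1$. Marginal cost pricing requires the price vector at output $x$ to lie in $\partial f(x)$. It was observed in [4] that Clarke's version of such a rule is generically vacuous. By Theorem 1, the same holds for every closed-valued Borel subdifferential that obeys the envelope theorem under quadratic growth. For a generic cost function, every price in $[0,1]^n$ is admitted at every output in $A$.

If the value rule is required for all gauges, Lemma 3 gives a conclusion for every Lipschitz function.

**Theorem 3.** *If a subdifferential $\partial$ satisfies* (V$_\psi$) *for every gauge $\psi$, then $\partial_af(x)\subset w^*\text{-cl}\,\partial f(x)$ whenever $f$ is Lipschitz near $x\in E\in\mathcal E$.*

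*Proof.* We may take $f$ to be $K$-Lipschitz on $E$. Let $z_k\to x$, and let $p_k\in\partial_-f(z_k)$ converge weak\* to $p$. Fix a finite-dimensional subspace $Y\subset E$ and $\varepsilon>0$. By compactness of the unit sphere of $Y$, for each large $k$,
$$f(z_k+h)-f(z_k)\ge\langle p,h\rangle-\varepsilon\|h\|\quad\text{for all small }h\in Y .$$
Replacing a small $h\in E$ by a nearest point of $Y$, whose norm is at most $2\|h\|$, we get
$$f(z_k+h)-f(z_k)\ge\langle p,h\rangle-2\varepsilon\|h\|-2K\operatorname{dist}(h,Y).$$
So $z_k$ is a $Q$-pit of some radius $s_k>0$, where $Q:=p+2\varepsilon B^*+2K(B^*\cap Y^\perp)$.

We may assume that this holds for all $k$, that $s_k$ decreases strictly to $0$, and that $\|z_k-x\|\le1$. Put $\xi(0):=0$, and $\xi(w):=z_k-x$ when $s_{k+1}<2\|w\|\le s_k$. For $t>0$ define
$$\mu(t):=\min\big(\{1\}\cup\{s_{k+1}/2\mid\|z_k-x\|\ge t\}\big),\qquad\psi(t):=\int_0^t\mu .$$
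The function $\mu$ is positive and nondecreasing. So $\psi$ is a nonexpansive gauge, and $\psi(\|z_k-x\|)\le s_{k+1}/2$.

Lemma 3 with $S=\mathbb N$, together with Lemma 2(i), gives $\operatorname{dist}(Q,\partial f(x))\le M/N$ for every $N\ge2$. Hence some $q\in\partial f(x)$ satisfies $\|(q-p)|_Y\|\le3\varepsilon$. As $Y$ and $\varepsilon$ are arbitrary, $p\in w^*\text{-cl}\,\partial f(x)$. $\square$

**Corollary 3.** *Clarke's is the only subdifferential with $w^*$-closed convex values that satisfies* (V$_\psi$) *for every gauge.*

*Proof.* Uniqueness follows from Theorem 3 and (S1). Under (1), near-minimizers of $F(w,\cdot)$ tend to $0$ as $w$ and the error tend to $0$. So (10), with error $t^2$, gives $V^0(0;h)\le F^0((0,0);(h,k))$. This is the value rule for $\partial_c$. $\square$

We finally drop the value rule altogether. For the Michel–Penot subdifferential, generic maximality on a prescribed countable set is [4, Corollary 2]; related results on typical nondifferentiability are in [7, 13]. Up to convex hulls, that conclusion holds for every Borel subdifferential, including $\partial_\flat$. As in Lemma 2, the proof borrows from automatic continuity the device of adding several generic elements.

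**Theorem 4.** *Let $\partial$ be a Borel subdifferential, let $E\in\mathcal E$, and let $D\subset A$ be countable. Then*
$$\{f\in\mathcal N_C\mid w^*\text{-cl conv}\,\partial f(x)=C\text{ for all }x\in D\}$$
*is residual in $\mathcal N_C$.*

*Proof.* Support functions of nonempty subsets of $C$ are $K$-Lipschitz. By separability it therefore suffices to fix $x\in A$, $p\in C$, $v\in E$ and $\eta>0$, and to show that the Borel set
$$\mathcal M:=\{f\in\mathcal N_C\mid\sigma_{\partial f(x)}(v)\le\langle p,v\rangle-\eta\}$$
is meagre. Suppose it is not. Then there are a nonempty open set $O$ and dense open subsets $O_1\supset O_2\supset\cdots$ of $O$ with $\bigcap_kO_k\subset\mathcal M$. Fix an integer $N>(2K+2)\|v\|/\eta$.

(a) Let $\mathcal A$ be the set of $g\in\mathcal N_C$ such that $g-p$ is constant near $x$. This set is dense. Indeed, any $f$ is approximated by $p+\varphi\circ(f-p)$, where $\varphi$ fixes the number $(f-p)(x)$, has slope $0$ on a short interval about it, and has slope $1$ elsewhere.

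(b) We construct $g_1^k,\dots,g_N^k\in\mathcal A$ and numbers $s_k>0$ and $0<\delta_k\le s_k/N$ such that each $g_l^k-p$ is constant on $B_{s_k}(x)\subset A$. Start with any such choice for which the balls $B_{\delta_1}(g_l^1)$ of $\mathcal N_C$ lie in $O$.

At stage $k$, let $i\in\{1,\dots,N\}$ satisfy $i\equiv k\pmod N$. Pick $g_i^{k+1}\in\mathcal A\cap O_k$ with $\rho(g_i^{k+1},g_i^k)<\delta_k$, and put $g_l^{k+1}:=g_l^k$ for $l\ne i$. Choose a suitable $s_{k+1}<s_k/2$. Then choose $\delta_{k+1}$ so small that
$$B_{\delta_{k+1}}(g_l^{k+1})\subset B_{\delta_k}(g_l^k)\ \text{ for all }l,\qquad B_{\delta_{k+1}}(g_i^{k+1})\subset O_k .$$
Each limit $f_l:=\lim_kg_l^k$ lies in infinitely many of the $O_k$, and hence in $\mathcal M$.

(c) Let $s_{k+1}\le\|y-x\|\le s_k$, and let $i$ be the index changed at stage $k$. For $l\ne i$ we have $\rho(f_l,g_l^k)\le\delta_{k+1}$, so
$$|(f_l-p)(y)-(f_l-p)(x)|\le2\delta_{k+1}\le2\|y-x\|/N .$$
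For $l=i$ the left side is at most $2K\|y-x\|$. Therefore $x$ is a local minimizer of
$$f_1+\dots+f_N-Np+(2K+2)\|\cdot-x\| .$$
By (S1)–(S3), $Np\in\sum_l\partial f_l(x)+(2K+2)B^*$. Pairing with $v$ gives $N\eta\le(2K+2)\|v\|$, contrary to the choice of $N$. $\square$
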